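\documentclass[reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\Ds}{(-\Delta)^s}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Zero sets for a bilinear fractional diffusive equation]
{Zero sets of positive measure for a bilinear fractional diffusive equation in dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
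\keywords{Fractional Laplacian, bilinear control, unique continuation from measurable sets, bang-bang principle, approximate controllability}

\begin{abstract}
We study the equation $\rho_t+(-\Delta)^s\rho=v\rho\chi_\omega$ on a bounded Lipschitz domain of $\R^N$, with zero exterior condition. Let $N\ge2$ and $0<s<1$. We prove that every initial datum which changes sign in $\omega$ admits a smooth compactly supported control whose state vanishes on all but an arbitrarily small part of $\omega\times(0,T)$, although it is not the zero function at any time. Thus unique continuation from sets of positive measure fails for the fractional heat equation with a smooth time dependent potential. For suitable data, an arbitrarily small potential already produces a zero set of positive measure. For $N=1$ we show that no smooth compactly supported potential does so. As applications, for $N\ge2$, approximate controllability from a set of nearly full measure can fail with a smooth potential, and the bang-bang principle for bilinear terminal tracking without control cost can fail with a bounded reaction coefficient.
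\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^N$ be a bounded Lipschitz domain, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$ and $0<s<1$. We write $\omega_T:=\omega\times(0,T)$ and study the bilinear system
\begin{equation}\label{state}
\left\{
\begin{array}{rcll}
\rho_t+\Ds\rho&=&v\rho\chi_\omega&\text{in } Q:=\Omega\times(0,T),\\
\rho&=&0&\text{in } (\R^N\setminus\Omega)\times(0,T),\\
\rho(\cdot,0)&=&\rho^0&\text{in }\Omega,
\end{array}
\right.
\end{equation}
with real valued data and controls. Mophou, Kenne and Warma \cite{MKW} analyzed, for $\alpha>0$, the problem
\begin{equation}\label{cost}
\min_{v\in\cU}J(v):=\frac12\|\rho(\cdot,T)-\rho^d\|^2_{L^2(\Omega)}+\frac\alpha2\|v\|^2_{L^2(\omega_T)},
\qquad \cU:=\{v\in L^\infty(\omega_T):m\le v\le M\}.
\end{equation}
They showed that an optimal control $u$ equals $m$ where $\alpha u+\rho q>0$ and $M$ where $\alpha u+\rho q<0$. Here the adjoint state $q$ solves the same equation as $\rho$, backward in time. For $\alpha=0$ this rule gives no information on the set $\{\rho q=0\}$. In the same way, the state determines the control only outside the set $\{\rho=0\}$. Both facts lead to the following question.
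\begin{center}
\emph{Can a nonzero solution of \eqref{state} vanish on a subset of $Q$ of positive measure?}
\end{center}

For the neighboring equations the answer is no. For the classical heat equation with a bounded potential $v(x,t)$ we refer to \cite{EFV,BZ}. Wang and Zhang \cite{WZ} recently proved even an observability inequality from every measurable subset of $Q$ of positive measure, on $C^2$ domains. For the stationary equation $\Ds u=Vu$, unique continuation from sets of positive measure is due to Fall and Felli \cite{FF} for $C^1$ potentials, and to Ghosh, R\"uland, Salo and Uhlmann \cite{GRSU} for bounded potentials and $s\ge1/4$. Banerjee and Garofalo \cite{BG} proved it for $(\partial_t-\Delta)^su=Vu$, with regular potentials and cylindrical sets. For \eqref{state} itself, a solution that vanishes on a nonempty \emph{open} subset of $Q$ is zero, by the antilocality of $\Ds$ and backward uniqueness; see \cite{RS,Prasad}. As far as we know, the case of measurable sets was open.

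We show that the answer is yes as soon as $N\ge2$. Our results hold for every $0<s<1$ and are the following.
\begin{itemize}
\item Theorem \ref{main} is the main result. For $N\ge2$ and $\varepsilon>0$ there is a compact set $E\subset\omega_T$ with $|\omega_T\setminus E|<\varepsilon$ such that \emph{every} $\rho^0\in L^2(\Omega)$ that changes sign in $\omega$ admits a control $v\in C_c^\infty(\omega_T)$ for which $\rho=0$ on $E$. No bound is imposed on this control. When $\omega=\Omega$ and $\rho^0\ne0$, the change of sign is necessary.
\item Theorem \ref{local} shows that, for $N\ge2$ and suitable $\rho^0$, a zero set of positive measure is produced by a control that is arbitrarily small in any given $C^n$ norm.
\item Theorem \ref{oneD} shows that the restriction on the dimension is sharp. If $N=1$, $v\in C_c^\infty(\omega_T)$ and $\rho^0\ne0$, then the zero set is a null set.
\item Section \ref{sec-control} gives three consequences for $N\ge2$. The control-to-state map need not be injective on $\cU$ when $m<0<M$. A fractional heat equation with a smooth potential need not be approximately controllable from a set of nearly full measure. Finally, if $\alpha=0$ and a suitable bounded reaction coefficient is added to \eqref{state}, optimal controls need not be bang-bang, even for positive states and unreachable targets.
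\end{itemize}

The closest earlier counterexamples concern a single function $u$ such that $u$ and $\Ds u$ vanish on a common set of positive measure. Bourgain and Wolff \cite{BW} found a harmonic function in a half-space of dimension at least three, $C^1$ up to the boundary, whose Cauchy data vanish on a set of positive measure. This corresponds to $s=1/2$. Examples of low regularity for Riesz potentials on the line are due to Beliaev and Havin \cite{BH} and to Izyurov \cite{Iz}. A smooth harmonic example is announced by the title of the preprint \cite{Smooth}, which we know only through a citation. We claim no novelty for statements of this kind. They do not provide a solution of an equation with a bounded potential, and for the stationary equation the results of \cite{FF,GRSU} rule out such solutions under the assumptions recalled above.

From \cite{BW} we take the plan of correcting a function on smaller and smaller holes with summable total measure. A first ingredient is a quantitative approximation lemma. It gives an additive source, supported in holes of relative radius $a$, that makes the state much smaller outside the holes. The logarithm of its cost grows essentially like $1/a$, whereas the relative measure of the holes is $a^N$. This is where $N\ge2$ is used.

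The main difficulty is that the source must have the form $v\rho$ with $v$ small, in a region where $\rho$ is far smaller than the source. We overcome it in three moves. Acting near a distant point, where $\rho$ is close to $1$, we use the nonlocal diffusion to make the state positive for very short times, in a way that leaves almost no trace afterwards. During these times we excite a fast spatial oscillation, which persists but stays confined to the holes. A control oscillating at the same frequency then multiplies this wave, and the mean value of the product is the required source. Defining a potential as a quotient is familiar from counterexamples such as Meshkov's \cite{Me}, and the use of the mean of a product of oscillations is borrowed from convex integration \cite{DS}.

The paper proceeds as follows. Section \ref{sec-prelim} collects kernel bounds and estimates in Gevrey norms. Section \ref{sec-approx} contains the approximation lemma and Section \ref{sec-step} the induction step. The theorems on zero sets are proved in Section \ref{sec-zero} and applied to control problems in Section \ref{sec-control}.

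\section{Preliminaries}\label{sec-prelim}

\subsection{The semigroup}
Let $A$ be the realization of $\Ds$ in $L^2(\Omega)$ with zero exterior condition. Controls are extended by zero outside $\omega_T$. For bounded $v$ and $\rho^0\in L^2(\Omega)$, the system \eqref{state} has a unique weak solution $\rho\in C([0,T];L^2(\Omega))$, which is bounded if $\rho^0$ is \cite{MKW}. Since $A$ is self-adjoint and nonnegative, backward uniqueness holds \cite{Gh}: if $\rho^0\ne0$, then $\rho(\cdot,t)\neq0$ in $L^2(\Omega)$ for all $t\in[0,T]$. We also recall that
\begin{equation}\label{basic}
\|\Ds u\|_{L^\infty(\R^N)}\le C\|u\|_{C^2(\R^N)},\qquad
\Ds u(x)=-C_{N,s}\int\frac{u(y)\,dy}{|x-y|^{N+2s}}\quad(x\notin\supp u).
\end{equation}

Let $p(t,\cdot)$ be the function with Fourier transform $e^{-t|\xi|^{2s}}$, and let $p_\Omega$ be the kernel of $e^{-tA}$. The latter is the symmetric transition density of the isotropic $2s$-stable process $X$ killed at its exit time $\tau_\Omega$ from $\Omega$. We fix an open set $W\Subset\Omega$. In this section, constants depend only on $N$, $s$, $\Omega$ and $W$. The following facts are known (see \cite{CKS}):
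\begin{gather}
0\le p_\Omega(t,x,y)\le p(t,x-y)\le C\min\{t^{-N/(2s)},\,t|x-y|^{-N-2s}\},\label{upper}\\
p_\Omega(t,x,y)\ge ct\qquad (x,y\in W,\ 0<t\le1),\label{lower}\\
r_\Omega(t,x,y):=p(t,x-y)-p_\Omega(t,x,y)=\mathbb E^y\big[p(t-\tau_\Omega,x-X_{\tau_\Omega});\ \tau_\Omega<t\big].\label{hunt}
\end{gather}
The bound \eqref{lower} follows from the two-sided estimate \cite[Theorem 1.1]{CKS}, applied in a smooth open set $\Omega'$ with $W\Subset\Omega'\subset\Omega$, and from $p_\Omega\ge p_{\Omega'}$.

\begin{lemma}\label{kernel}
For $0<t\le1$, $z\ne0$, $x\in W$, $y\in\Omega$ and every multi-index $\beta$,
\[
|\partial_z^\beta p(t,z)|\le C^{|\beta|+1}\beta!\,|z|^{-N-2s-|\beta|},\qquad
|\partial_x^\beta r_\Omega(t,x,y)|\le C^{|\beta|+1}\beta!.
\]
\end{lemma}

\begin{proof}
By subordination, $p(t,z)=\int_0^\infty(4\pi u)^{-N/2}e^{-z\cdot z/(4u)}\,d\nu_t(u)$ with a probability measure $\nu_t$. If $\zeta\in\mathbb C^N$ and $|\zeta|\le|z|/4$, then $\operatorname{Re}\,(z+\zeta)\cdot(z+\zeta)\ge|z|^2/2$. Hence $p(t,\cdot)$ extends holomorphically, with $|p(t,z+\zeta)|\le p(t,z/\sqrt2)$. Cauchy's inequalities and \eqref{upper} give the first bound. The second follows from \eqref{hunt}, because $X_{\tau_\Omega}\notin\Omega$.
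\end{proof}

We denote by $\cS_vf$ the solution of $z_t+Az=vz+f$, $z(0)=0$, and we put $\cS:=\cS_0$. If $|v|\le1$, then for times $t\le1$ the comparison principle gives
\begin{equation}\label{compare}
e^{-1}\cS f\le\cS_vf\le e\,\cS f\quad\text{if } f\ge0,\qquad \|\cS_vf\|_\infty\le e\|f\|_\infty\quad\text{for bounded } f,
\end{equation}
and a solution of $z_t+Az=vz$ satisfies $|z(t)|\le e\,e^{-(t-t')A}|z(t')|$ for $t'<t$. Moreover,
\begin{equation}\label{resolvent}
\cS_vf=\cS f+\cS_v(v\,\cS f).
\end{equation}

\subsection{Gevrey norms}
Let $\sigma:=2/s>2$. Let $I=(t_-,t_+)$ with $0<t_-<t_+\le1$, and put $W_I:=W\times I$. For $\ell,\tau\in[0,1]$ we set
\[
[u]_{\ell,\tau}(x,t):=\sum_{\beta,j}\frac{\ell^{|\beta|}\tau^j}{(\beta!\,j!)^\sigma}\,|\partial_x^\beta\partial_t^ju(x,t)|,
\qquad \|u\|_{\ell,\tau}:=\sup_{W_I}\,[u]_{\ell,\tau},
\]
with $0^0=1$. For a function of $x$ alone or of $t$ alone we keep only the relevant index. These quantities increase with $\ell$ and $\tau$, and Leibniz's rule gives $[uw]_{\ell,\tau}\le[u]_{\ell,\tau}[w]_{\ell,\tau}$.

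We fix $\psi\in C_c^\infty((0,1))$ with $\psi\ge0$, $\int\psi=1$ and $|\psi^{(j)}|\le C^{j+1}j!^{1.1}$, and we put $\psi_N(x):=\prod_i\psi(x_i)$. The closed $r$-neighborhood of a compact set $E$ is denoted by $E[r]$. By mollifying an indicator function with a dilate of $\psi_N$, or of $\psi$, we obtain a function $\chi$ such that
\[
0\le\chi\le1,\qquad \chi=1\text{ on }E,\qquad \supp\chi\subset E[r],\qquad
|\partial^\beta\chi|\le C^{|\beta|+1}\beta!^{1.1}r^{-|\beta|}.
\]
We call it an \emph{$r$-cutoff of $E$}. Since $\sigma>1.1$, we have $[\chi]_\ell\le C$ whenever $\ell\le4r$.

\begin{lemma}\label{gevrey}
The following assertions hold.
\begin{enumerate}
\item[(a)] If $v,f\in C_c^\infty(W_I)$ and $\|v\|_{\ell,\tau}\le1$, then $\|\cS_vf\|_{\ell,\tau}\le C\|f\|_{\ell,\tau}$.
\item[(b)] If $g\in L^2(\Omega)$, $\ell\le t_-^{1/(2s)}$ and $\tau\le t_-$, then $\|e^{-tA}g\|_{\ell,\tau}\le Ct_-^{-N/(2s)}\|g\|_{L^2(\Omega)}$.
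\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x\in W$, the derivative $\partial_x^\beta\partial_t^j\cS f(x,t)$ equals
\[
\int_0^t\!\!\int_W\Big(p(t-t',x-y)\,\partial_y^\beta\partial_t^jf(y,t')-\partial_x^\beta r_\Omega(t-t',x,y)\,\partial_t^jf(y,t')\Big)\,dy\,dt'.
\]
Since $\int p=1$ and $\sum_\beta C^{|\beta|}\beta!^{1-\sigma}<\infty$, Lemma \ref{kernel} yields
\[
\sup_W\,[\cS f]_{\ell,\tau}(\cdot,t)\le C\int_0^t\sup_W\,[f]_{\ell,\tau}(\cdot,t')\,dt'.
\]
Thus the $n$-th term of the series $\cS_vf=\cS f+\cS(v\cS f)+\cdots$ has norm at most $C^n\|f\|_{\ell,\tau}/n!$.

(b) We write $\partial_t^je^{-tA}g=e^{-tA/2}(-A)^je^{-tA/2}g$ and use $\|A^je^{-tA/2}\|\le j!\,(2/t)^j$. Fourier inversion and Lemma \ref{kernel} give, for $x\in W$,
\[
|\partial_x^\beta p_\Omega(t/2,x,y)|\le C^{|\beta|+1}\beta!^{1/s}\,t^{-(N+|\beta|)/(2s)}.
\]
It remains to sum over $\beta$ and $j$, using $\sigma>1/s>1$.
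\end{proof}

\begin{remark}\label{smooth}
The same proof, with $C^n$ norms and an arbitrary time interval, shows that the solution of \eqref{state} belongs to $C^\infty(Q)$ if $v\in C_c^\infty(\omega_T)$ and $\rho^0\in L^2(\Omega)$.
\end{remark}

\subsection{Two estimates with a large parameter}
To an integer $k$ we attach the numbers
\begin{equation}\label{param}
a_k:=k^{-2/3},\qquad \Lambda_k:=e^{k^{1/3}},\qquad \ell_k:=e^{-k^{3/2}},\qquad \delta_k:=e^{-k^3}.
\end{equation}
As $k\to\infty$, each of the quantities $k$, $\Lambda_k$, $\ell_k/\ell_{k+1}$, $1/\ell_k$, $e^{k^2}$, $e^{k^{2.9}}$, $1/\delta_k$ dominates every fixed power of the preceding one. We shall use this without comment.

\begin{lemma}[\bf Division]\label{division}
Let $C_1\ge1$ and let $k$ be large, depending only on $C_1$, $N$ and $s$. Let $\ell,\tau\in(0,1]$, and let $u$ be smooth on the cylinder $\{|x-x_0|\le\ell,\ |t-t_0|\le\tau\}$, with $u_0:=|u(x_0,t_0)|>0$. Assume that $|u|\le C_1u_0$ and $[u]_{\ell,\tau}\le e^{k^4}u_0$ on this cylinder. Then
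\[
[1/u]_{\ell/\Lambda_k,\,\tau/\Lambda_k}(x_0,t_0)\le2/u_0.
\]
\end{lemma}

\begin{proof}
We normalize so that $(x_0,t_0)=0$, $\ell=\tau=1$ and $u(0)=1$, and we use multi-indices $\beta\in\mathbb N^{N+1}$. Let $n=k^4$ and $r=n^{-\sigma}$. Let $P$ be the Taylor polynomial of $u$ at $0$ of degree $n-1$. On $[-r,r]^{N+1}$ we have
\[
|u-P|\le(n+1)^Ne^nr^nn!^{\sigma-1}\le1,
\]
so that $|P|\le C_1+1$ there. Markov's inequality, applied in each variable, gives $|\partial^\beta u(0)|\le(C_1+1)(n^2/r)^{|\beta|}$ for $|\beta|<n$. Hence
\[
[1-u]_{1/\Lambda_k,1/\Lambda_k}(0)\le(C_1+1)\sum_{\beta\ne0}\Big(\frac{n^{2+\sigma}}{\Lambda_k}\Big)^{|\beta|}+\Big(\frac e{\Lambda_k}\Big)^n\le\frac12 .
\]
The identity $1/u=\sum_{j\ge0}(1-u)^j$ holds for Taylor series at $0$, and the result follows.
\end{proof}

\begin{lemma}[\bf Fast oscillations do not spread]\label{osc}
Let $k$ be large, $\ell_k^2\le d\le1$ and $\lambda\ge\Lambda_k/d$. Let $f\in C_c^\infty(W)$ satisfy $[f]_d\le1/\delta_k$. If $x\in W$ and $f$ is equal to a constant $b\in\{0,1\}$ on the ball $B(x,d)$, then
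\[
\big|e^{-tA}(fe^{i\lambda x_1})(x)-b\,e^{-t\lambda^{2s}}e^{i\lambda x_1}\big|\le\delta_k^3\qquad(0<t\le1).
\]
\end{lemma}

\begin{proof}
The difference to be estimated equals $\int_{\R^N}G(y)e^{i\lambda y_1}dy$, where
\[
G(y):=p(t,x-y)(f(y)-b)-r_\Omega(t,x,y)f(y).
\]
The first term of $G$ vanishes for $|x-y|<d$. By Lemma \ref{kernel} and the symmetry of $r_\Omega$, we have $\|\partial_{y_1}^nG\|_{L^1}\le\delta_k^{-1}C^{n+1}n!^\sigma d^{-n-2}$. After $n=k^4$ integrations by parts we get the bound $C\delta_k^{-1}d^{-2}(Cn^\sigma/\Lambda_k)^n\le\delta_k^3$.
\end{proof}

\section{Approximation from a small ball}\label{sec-approx}

In this section and the next, $N\ge2$. Let $\varphi$ be the convolution of $\psi_N$ with the indicator function of $[0,1]^N$. Then $\varphi\ge0$ and $\sum_{y\in\Z^N}\varphi(\cdot-y)=1$. The following lemma is a Runge type result in the spirit of \cite{DSV,RS}. What matters here is how its cost depends on the radius $a_k$. The use of the Kelvin transform in this context goes back to M.~Riesz \cite{Riesz}.

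\begin{lemma}\label{runge}
Let $k$ be large, depending only on $N$ and $s$. Let $|\xi|\le1$, and let $g$ be either $\varphi e^{i\xi\cdot x}$ or $\Ds(\varphi e^{i\xi\cdot x})$. Then there is a complex valued $\phi\in C_c^\infty(B(0,a_k))$ such that
\begin{gather}
|\Ds\phi-g|\le e^{-4k^2}\quad\text{for }|x|\ge2a_k,\label{runge1}\\
[\phi]_{1/\Lambda_k}+[\Ds\phi]_{1/\Lambda_k}\le e^{k^{2.9}}\quad\text{on }\R^N.\label{runge2}
\end{gather}
\end{lemma}

\begin{proof}
We write $a=a_k$ and $\nu=N/2+s$. The proof has four steps, and all constants are independent of $\xi$ and $k$.

\textbf{Step 1.} We invert the space. By \eqref{basic},
\begin{equation}\label{gbound}
|\partial^\beta g|\le C^{|\beta|+1}\beta!^{1.1}\quad\text{on }\R^N.
\end{equation}
Put $g^*(y):=|y|^{-2\nu}g(y/|y|^2)$. In a fixed neighborhood of $y=0$, this function is either zero or, by \eqref{basic}, equal to
\[
-C_{N,s}\int\varphi(z)e^{i\xi\cdot z}\,\big(1-2y\cdot z+|y|^2|z|^2\big)^{-\nu}dz,
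\]
which is analytic with uniform bounds. On $\{|y|\ge c\}$, the derivatives of order $\beta$ of $y/|y|^2$ and of $|y|^{-2\nu}$ are bounded by $C^{|\beta|+1}\beta!$. Gevrey bounds are preserved by products and by composition with analytic maps (see \cite[Section 8.4]{Ho}). Therefore $g^*$ also satisfies \eqref{gbound} on $\R^N$.

\textbf{Step 2.} We approximate $g^*$ by a polynomial on $\{|y|\le1/a\}$. Let $\chi$ be a $1$-cutoff of the closed unit ball, and let $G(y):=\chi(y)g^*(y/a)$. Then $|\partial^\beta G|\le C(C/a)^{|\beta|}\beta!^{1.1}$, and so $|\widehat G(\eta)|\le C\exp(-c(a|\eta|)^{1/1.1})$. Let $R:=k^{2.88}$, $D:=\lceil10R\rceil$ and
\[
P:=\sum_{n=0}^DP_n,\qquad P_n(y):=\frac1{(2\pi)^N}\int_{|\eta|\le R}\widehat G(\eta)\,\frac{(ia\,y\cdot\eta)^n}{n!}\,d\eta .
\]
We have $(aR)^{1/1.1}\ge k^{2.01}$ and $R^{D+1}/(D+1)!\le(e/10)^{D}$. Fourier inversion thus gives
\begin{equation}\label{poly}
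|g^*(y)-P(y)|=|G(ay)-P(y)|\le e^{-5k^2}\qquad(|y|\le1/a).
\end{equation}
Each $P_n$ is homogeneous of degree $n$, and $|P_n|\le CR^Ne^R$ on the unit sphere $S^{N-1}$.

\textbf{Step 3.} We realize $P$ by a multipole. Let $Y$ be a homogeneous harmonic polynomial of degree $l$. With $(\mu)_l:=\mu(\mu+1)\cdots(\mu+l-1)$, one has the classical identities
\[
\Delta|x|^{-2\mu}=4\mu(\mu+1-N/2)|x|^{-2\mu-2},\qquad
Y(\partial)|x|^{-2\mu}=(-2)^l(\mu)_l\,Y(x)|x|^{-2\mu-2l}.
\]
For $H=|x|^{2j}Y$ they give
\[
H(\partial)|x|^{-2\nu}=(-2)^{2j+l}(\nu)_{j+l}(1+s)_j\;|x|^{-2\nu}H(x/|x|^2).
\]
The numerical factor has modulus at least $1$. The spaces of polynomials $|x|^{2j}Y$ with $2j+l=n$ are mutually orthogonal in $L^2(S^{N-1})$, and they span the homogeneous polynomials of degree $n$. So there is a homogeneous polynomial $H_n$ of degree $n$ with
\[
H_n(\partial)|x|^{-2\nu}=|x|^{-2\nu}P_n(x/|x|^2),\qquad \|H_n\|_{L^2(S^{N-1})}\le\|P_n\|_{L^2(S^{N-1})}.
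\]
The moduli of the coefficients of $H_n$ have sum at most $C^{n+1}\|H_n\|_{L^2(S^{N-1})}$, as one sees by expanding in Legendre polynomials on a cube inside the unit ball. For $H:=\sum_{n\le D}H_n$ this sum is therefore at most $e^{CD}$. By \eqref{poly},
\begin{equation}\label{multipole}
\big|H(\partial)|x|^{-2\nu}-g(x)\big|\le a^{-2\nu}e^{-5k^2}\qquad(|x|\ge a).
\end{equation}

\textbf{Step 4.} We mollify. Let $n=k^2$, $b=k^{-4}$ and $\Psi(x):=b^{-N}\psi_N(x/b)$. With $\mathbf 1$ denoting the Dirac mass at $0$, put
\[
\Phi:=\mathbf 1-(\mathbf 1-\Psi)^{*n}=\Psi*\sum_{j=0}^{n-1}(\mathbf 1-\Psi)^{*j}.
\]
This function is smooth, it is supported in $\{|x|\le\sqrt N\,nb\}\subset B(0,a)$, and $\|\Phi\|_{L^1}\le2^n$. The mean value theorem, used $n$ times, and \eqref{gbound} give
\[
\|g-\Phi*g\|_\infty\le(Nb)^n\max_{|\beta|=n}\|\partial^\beta g\|_\infty\le C(Cbn^{1.1})^n\le e^{-5k^2}.
\]
Let $\phi:=-C_{N,s}^{-1}H(\partial)\Phi$. For $|x|\ge2a$, \eqref{basic} shows that $\Ds\phi=\Phi*H(\partial)|\cdot|^{-2\nu}$. By \eqref{multipole}, this differs from $g$ by at most $(2^na^{-2\nu}+1)e^{-5k^2}\le e^{-4k^2}$, which is \eqref{runge1}. Finally, letting all derivatives fall on the first factor $\Psi$, we obtain
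\[
|\partial^\beta\phi|\le e^{CD\log k}(Ck^4)^{|\beta|}\beta!^{1.1}.
\]
By \eqref{basic}, a bound of the same form holds for $\Ds\phi$. Since $D\log k=o(k^{2.9})$, this gives \eqref{runge2}.
\end{proof}

\section{The induction step}\label{sec-step}

We fix a compact set $K_*\subset\omega$, a point $x_*\in\omega\setminus K_*$, and an open set $W\Subset\omega$ that contains both. Constants, and the meaning of ``$k$ large'', depend only on $N$, $s$, $\Omega$, $W$, $K_*$ and $x_*$. In particular they do not depend on $I$ or on the initial datum. We drop the index $k$ in \eqref{param} and introduce the scales
\begin{equation}\label{scales}
h:=\frac\ell\Lambda,\qquad d:=\frac\ell{\Lambda^2},\qquad \frac1\lambda:=\frac\ell{\Lambda^3},\qquad
\tau:=\frac1{\lambda^2},\qquad \kappa:=\frac\tau{\Lambda^2}.
\end{equation}
The first three are lengths and the last two are times. For large $k$ we have $\ell_{k+1}\le\ell/\Lambda^5$, and
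\begin{equation}\label{order}
\ell^2\le d<ah,\qquad \ell_{k+1}\le\frac1{\lambda\Lambda},\qquad \ell_{k+1}^2\le\frac\kappa{\Lambda^2}.
\end{equation}
We write $X\lesssim Y$ if $X\le\ell^{-C}Y$ for some constant $C$.

\begin{definition}\label{def-order}
Let $K\subset K_*$ and $\Theta\subset I$ be compact, with $\Theta[\ell]\subset I$. Let $v\in C_c^\infty(W_I)$, and let $\rho$ be a solution of \eqref{state} on $(0,t_+)$ with control $v$. The pair $(v,\rho)$ is \emph{of order $k$ on $K\times\Theta$} if
\begin{align}
&\|v\|_{\ell,\ell^2}\le1-1/k\quad\text{and}\quad\|\rho\|_{\ell,\ell^2}\le e^k,\tag{H1}\label{H1}\\
&|\rho-1|\le1/2-1/k\quad\text{on }B(x_*,2\ell)\times I,\tag{H2}\label{H2}\\
&v=0\ \text{ on }K[\ell]\times I\quad\text{and}\quad|\rho|\le\delta\ \text{ on }K[\ell]\times\Theta[\ell^2].\tag{H3}\label{H3}
\end{align}
\end{definition}

We remove from $K$ and $\Theta$ small neighborhoods of two lattices:
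\begin{equation}\label{newsets}
K':=\{x\in K:\dist(x,h\Z^N)\ge7ah\},\qquad \Theta':=\{t\in\Theta:\dist(t,\tau\Z)\ge2\tau/\Lambda\}.
\end{equation}
Counting lattice points, we find
\begin{equation}\label{loss}
|K\setminus K'|\le Ca^N=Ck^{-2N/3},\qquad |\Theta\setminus\Theta'|\le8|I|/\Lambda.
\end{equation}

\begin{proposition}\label{step}
Let $k$ be large and let $(v,\rho)$ be of order $k$ on $K\times\Theta$. Then there is a pair $(\tilde v,\tilde\rho)$ of order $k+1$ on $K'\times\Theta'$, with the same initial datum, such that $\tilde v-v$ is supported in $(K\cup\{x_*\})[\ell]\times\Theta[\ell]$ and
\begin{equation}\label{increment}
\|\tilde v-v\|_{\ell_{k+1},\ell_{k+1}^2}+\|\tilde\rho-\rho\|_{\ell_{k+1},\ell_{k+1}^2}\le\delta^{1/10}.
\end{equation}
\end{proposition}

\begin{proof}
We define
\[
\mathcal X:=h\Z^N\cap K[3\ell/4],\qquad H_i:=\mathcal X[iah]\quad(1\le i\le6),\qquad
\mathcal J:=\{j\in\Z:j\tau\in\Theta[7\ell^2/8]\}.
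\]
The sets $H_i$ are the holes. They lie in $K[7\ell/8]$, where $v=0$. The sets $\mathcal X$ and $\mathcal J$ have $\lesssim1$ elements. We write $\cP:=\partial_t+\Ds$, and we divide the proof into five steps.

\textbf{Step 1.} We construct a real source $F\in C_c^\infty(W_I)$, supported in $H_3\times\Theta[3\ell^2/4]$, such that
\begin{gather}
\|F\|_{d,\tau}\le\delta^{0.99},\label{F1}\\
|\rho+\cS_vF|\lesssim\delta e^{-4k^2}\quad\text{on }(K[\ell/4]\setminus H_1)\times\Theta[\ell^2/4].\label{F2}
\end{gather}

Let $\chi_1$ be an $\ell/4$-cutoff of $K[\ell/4]$. Let $\chi_2$ and $\chi_3$ be $\ell^2/4$-cutoffs of $\Theta[\ell^2/4]$ and $\Theta[\ell^2/2]$, respectively. By \eqref{H1} and \eqref{H3}, the function $f:=-\chi_1(x)\chi_2(t)\rho$ satisfies $|f|\le\delta$ and $\|f\|_{\ell,\ell^2}\le Ce^k$. We expand it in a Fourier series $\sum c_{\xi,\eta}e^{i(\xi\cdot x+\eta t)}$ on a fixed cube containing $\Omega\times(0,1)$. Then $|c_{\xi,\eta}|\le\delta$, and $n=k^4$ integrations by parts give
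\[
|c_{\xi,\eta}|\le Ce^k\Big(\frac{Cn^\sigma}{\max\{\ell|\xi|,\ell^2|\eta|\}}\Big)^n .
\]
Let $f_1$ be the sum of the terms with $\max\{\ell|\xi|,\ell^2|\eta|\}\le\Lambda$. There are $\lesssim1$ such terms, and $|f-f_1|\le\delta^2$ on the cube. Put
\[
f_2:=f_1\,\chi_3(t)\sum_{y\in\mathcal X}\varphi\Big(\frac{x-y}h\Big).
\]
The factor multiplying $f_1$ has values in $[0,1]$ and equals $1$ on $\supp f$. Hence $|f_2-f|\le\delta^2$. Moreover, $f_2$ is a sum of $\lesssim1$ terms of the form
\[
\theta(t)\,g\Big(\frac{x-y}h\Big),\qquad y\in\mathcal X,\quad g(x)=\varphi(x)e^{ih\xi\cdot x},\quad|h\xi|\le1,
\]
where $\theta(t)=c_{\xi,\eta}e^{i\xi\cdot y}\chi_3(t)e^{i\eta t}$ satisfies $[\theta]_\tau+[\theta']_\tau+[\theta'']_\tau\lesssim\delta$.

For each such term, let $\phi_1$ and $\phi_2$ be given by Lemma \ref{runge} for $g$ and for $\Ds g$, respectively. We form the function
\begin{equation}\label{block}
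\theta\,(g-\phi_2)-h^{2s}\theta'\phi_1,
\end{equation}
where the functions of the space variable are evaluated at $(x-y)/h$. With the same convention, its image under $\cP$ is
\[
\theta'\big(g-\Ds\phi_1\big)+h^{-2s}\theta\big(\Ds g-\Ds\phi_2\big)-\theta'\phi_2-h^{2s}\theta''\phi_1 .
\]
Let $w$ be the real part of the sum of all the functions \eqref{block}. It is smooth and supported in $K[\ell]\times\Theta[3\ell^2/4]$. By Lemma \ref{runge},
\[
|w-f|\le\delta^2\ \text{ for }x\notin H_1,\qquad
|\cP w|\lesssim\delta e^{-4k^2}\ \text{ for }x\notin H_2,\qquad
\|\cP w\|_{d,\tau}\lesssim\delta e^{k^{2.9}}.
\]
Let $F$ be the product of $\cP w$ and an $ah$-cutoff of $H_2$. Then \eqref{F1} holds. Since $vw=0$, we have $w=\cS_v(\cP w|_\Omega)$. By \eqref{compare}, $|\cS_vF-w|\lesssim\delta e^{-4k^2}$ on $\Omega\times I$. As $f=-\rho$ on $K[\ell/4]\times\Theta[\ell^2/4]$, we obtain \eqref{F2}.

\textbf{Step 2.} We make the state positive on $K[\ell]$ during short time intervals. Let $\zeta_*$ be an $\ell/2$-cutoff of $\overline B(x_*,\ell/2)$, and now let $n:=\lceil k^{2.9}\rceil$. We set
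\[
F_{1,j}:=\delta^{1/8}\zeta_*(x)\sum_{i=0}^n(-1)^i\binom ni\psi\Big(\frac{t-j\tau}\kappa-5i\Big),\qquad
F_1:=\sum_{j\in\mathcal J}F_{1,j},\qquad z_1:=\cS_vF_1.
\]
By Lemma \ref{gevrey}(a), $\|F_1\|_{\ell,\kappa}+\|z_1\|_{\ell,\kappa}\lesssim2^n\delta^{1/8}$. Hence
\begin{equation}\label{z1a}
\|F_1\|_{\ell,\kappa}+\|z_1\|_{\ell,\kappa}\le\delta^{1/9}.
\end{equation}
We claim that
\begin{equation}\label{notrace}
|\cS_vF_{1,j}(x,t)|\le\delta^3\qquad\text{for }x\in\Omega\text{ and } t\in I\text{ with } t\ge j\tau+\tau/\Lambda .
\end{equation}

To prove this, we translate time so that $j\tau=0$ and put $b:=\tau/(4\Lambda)=\Lambda\kappa/4$. The source $F_{1,j}$ is supported in $0<t<(5n+1)\kappa\le b$. Let $q$ solve $-q_t+Aq=vq$ for $t<3b$, with $\|q(3b)\|_{L^2(\Omega)}=1$. For $0\le l\le n$ let
\[
b_l:=2b-lb/n,\qquad N_l:=\|\partial_t^lq\|_{L^2(\Omega\times(0,b_l))}.
\]
Then $N_0\le e\sqrt{2b}\le1$. If $-y_t+Ay=G$ on $(0,b_l)$ with $G\in L^2$ and $y(b_l)=0$, then $y_t\in L^2$ and $\|y_t\|_{L^2}\le\|G\|_{L^2}$, as one sees by expanding in eigenfunctions and multiplying by $-y_t$. We apply this, successively for $l=0,\dots,n-1$, to $y=\chi\,\partial_t^lq$. Here $\chi(t)$ equals $1$ on $(0,b_{l+1})$ and decreases linearly to $0$ at $b_l$. By \eqref{H1},
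\[
\binom li\|\partial_t^iv\|_\infty\le\binom li\,i!^\sigma\ell^{-2i}\le(n^\sigma/b)^i,
\]
and therefore
\[
N_{l+1}\le\frac nbN_l+\sum_{i=0}^l\Big(\frac{n^\sigma}b\Big)^iN_{l-i}.
\]
By induction, $N_l\le(2n^\sigma/b)^l$. On the other hand, duality gives
\[
\big(\cS_vF_{1,j}(3b),q(3b)\big)_{L^2(\Omega)}
=\delta^{1/8}\int_0^\kappa\!\!\int_\Omega\psi\Big(\frac t\kappa\Big)\zeta_*(x)\sum_{i=0}^n(-1)^i\binom niq(x,t+5i\kappa)\,dx\,dt .
\]
The sum is a finite difference of order $n$ with step $5\kappa$. Its norm in $L^2(\Omega\times(0,\kappa))$ is at most
\[
(5\kappa)^nN_n\le(40n^\sigma/\Lambda)^n\le e^{-k^{3.2}}.
\]
Since $q(3b)$ is arbitrary, $\|\cS_vF_{1,j}(3b)\|_{L^2(\Omega)}\le Ce^{-k^{3.2}}$. After time $3b$ there is no source. By comparison and \eqref{upper}, $|\cS_vF_{1,j}|\le Cb^{-N/(2s)}e^{-k^{3.2}}\le\delta^3$ for $t\ge4b$. This proves \eqref{notrace}.

Since $\cS_vF_{1,j}=0$ for $t\le j\tau$, summing \eqref{notrace} over $j$ gives
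\begin{equation}\label{z1b}
|z_1(x,t)|\le\delta^2\qquad\text{if }t\in I\text{ and }\dist(t,\tau\Z)\ge\tau/\Lambda.
\end{equation}
Next let $j\in\mathcal J$ and $I_j:=[j\tau+2\kappa,j\tau+5\kappa]\subset\Theta[\ell^2]$. For $t\in I_j$, the earlier indices contribute at most $\delta^2$ to $z_1$, and the later ones contribute nothing. Of $F_{1,j}$, only the nonnegative term $i=0$ has acted, at times $t'$ with $\kappa\le t-t'\le5\kappa$. The distance from $K[\ell]$ to $\supp\zeta_*$ is bounded below. Thus \eqref{upper}, \eqref{lower} and \eqref{compare} give
\begin{equation}\label{z1c}
c\mu\le z_1\le C\mu\quad\text{on }K[\ell]\times I_j,\qquad\text{where }\mu:=\delta^{1/8}\kappa^2\ell^N .
\end{equation}

\textbf{Step 3.} We create a wave in the holes. Let $\zeta$ be an $ah$-cutoff of $H_4$, and set
\begin{gather*}
\iota(t):=\sum_{j\in\mathcal J}\frac1\kappa\,\psi\Big(\frac{t-j\tau}\kappa-3\Big),\qquad
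\gamma(t):=\int_0^te^{-\lambda^{2s}(t-t')}\iota(t')\,dt',\\
F_2:=\delta^{1/4}\iota(t)\zeta(x)\cos(\lambda x_1),\qquad z_2:=\cS_vF_2 .
\end{gather*}
By Lemma \ref{gevrey}(a),
\begin{equation}\label{z2a}
\|F_2\|_{1/\lambda,\kappa}+\|z_2\|_{1/\lambda,\kappa}\lesssim\delta^{1/4}.
\end{equation}

Consider any real $G\in C_c^\infty(W_I)$ supported in $H_5\times I$ with $\|G\|_{d,0}\le1$, and let $\lambda'\in\{\lambda,2\lambda\}$. Lemma \ref{osc}, with $b=0$, gives $|\cS(G\cos\lambda'x_1)|\le\delta^3$ on $(W\setminus H_6)\times I$. The potential $v$ vanishes outside this set. By \eqref{resolvent} and \eqref{compare}, the functions $\cS_v(G\cos\lambda'x_1)$ and $\cS(G\cos\lambda'x_1)$ differ by at most $e\delta^3$ on $W_I$. In particular,
\begin{equation}\label{confined}
|\cS_v(G\cos\lambda'x_1)|\le\delta^2\quad\text{on }(W\setminus H_6)\times I .
\end{equation}
This applies to $G=\delta^{1/4}\iota\zeta$. For $x\in H_3$ we also have $\zeta=1$ on $B(x,d)$, so Lemma \ref{osc} applies to $\zeta$ with $b=1$. Since $\int\iota\lesssim1$, we obtain
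\begin{equation}\label{z2b}
|z_2|\le\delta^2\ \text{ on }(W\setminus H_6)\times I,\qquad
|z_2-\delta^{1/4}\gamma\cos(\lambda x_1)|\le\delta^2\ \text{ on }H_3\times I .
\end{equation}

Let $t\in\Theta[3\ell^2/4]$. There is $j\in\mathcal J$ with $t-2\tau\le j\tau\le t-\tau$. Since $\lambda^{2s}\tau\le1$, it follows that $\gamma(t)\ge e^{-2}$. For $|t'-t|\le\kappa$ we have
\[
0\le\gamma(t')\le e\gamma(t)+1\le(e+e^2)\gamma(t).
\]
Moreover $[\gamma]_\kappa\le C/\kappa$, because derivatives can be moved onto $\iota$. Lemma \ref{division} gives $[1/\gamma]_{\kappa/\Lambda}\le2e^2$ on $\Theta[3\ell^2/4]$. We can therefore define two smooth functions, supported in $\supp F$, by
\[
G_3:=2\delta^{-1/4}F/\gamma,\qquad v_3:=G_3\cos(\lambda x_1).
\]
By \eqref{F1},
\begin{equation}\label{v3}
\|G_3\|_{d,\kappa/\Lambda}+\|v_3\|_{1/\lambda,\kappa/\Lambda}\le\delta^{0.7}.
\end{equation}

\textbf{Step 4.} We define the new state by
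\[
\tilde\rho:=\rho+z_1+z_2+z_3,\qquad z_3:=\cS_{v+v_3}\big(v_3(\rho+z_1+z_2)\big).
\]
It has the same initial datum as $\rho$, and
\begin{equation}\label{newstate}
\tilde\rho_t+A\tilde\rho=(v+v_3)\tilde\rho+F_1+F_2 .
\end{equation}
By \eqref{H1} and \eqref{v3} we have $\|v+v_3\|_{1/\lambda,\kappa/\Lambda}\le1$. Lemma \ref{gevrey}(a), \eqref{z1a} and \eqref{z2a} then give
\begin{equation}\label{z3}
\|z_3\|_{1/\lambda,\kappa/\Lambda}\le Ce^k\delta^{0.7}\le\delta^{2/3},\qquad
\|\tilde\rho-\rho\|_{1/\lambda,\kappa/\Lambda}\le2\delta^{1/9}.
\end{equation}
Now $z_3=\cS_v(v_3\tilde\rho)$, and the choice of $v_3$ yields the identity
\[
v_3\tilde\rho=F+F\cos(2\lambda x_1)+G_3(\rho+z_1)\cos(\lambda x_1)
+v_3\big(z_2-\delta^{1/4}\gamma\cos(\lambda x_1)\big)+v_3z_3 .
\]
We have $\|F\|_{d,0}\le1$ and $\|G_3(\rho+z_1)\|_{d,0}\le1$, so \eqref{confined} applies to the second and third terms. The last two terms are bounded by $\delta^{4/3}$, by \eqref{z2b}, \eqref{v3} and \eqref{z3}. Consequently,
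\[
|z_3-\cS_vF|\le C\delta^{4/3}\quad\text{on }(W\setminus H_6)\times I.
\]
Together with \eqref{F2}, \eqref{z1b} and \eqref{z2b}, this shows that $|\tilde\rho|\lesssim\delta e^{-4k^2}$ on the set
\[
(K[\ell/4]\setminus H_6)\times\{t\in\Theta[\ell^2/4]:\dist(t,\tau\Z)\ge\tau/\Lambda\}.
\]
By \eqref{order} and \eqref{newsets}, this set contains $K'[\ell_{k+1}]\times\Theta'[\ell_{k+1}^2]$. Since $\delta_{k+1}=\delta e^{-3k^2-3k-1}$, we conclude that
\begin{equation}\label{gain}
|\tilde\rho|\le\delta_{k+1}\quad\text{on }K'[\ell_{k+1}]\times\Theta'[\ell_{k+1}^2].
\end{equation}

\textbf{Step 5.} We absorb $F_1$ and $F_2$ into the control. By \eqref{H2} and \eqref{z3},
\begin{equation}\label{far}
|\tilde\rho-1|\le\frac12-\frac1{k+1}\quad\text{on }B(x_*,2\ell)\times I .
\end{equation}
On $K[\ell]\times I_j$, $j\in\mathcal J$, the bounds \eqref{H3}, \eqref{z2a} and \eqref{z3} give $|\rho|+|z_2|+|z_3|\le\delta^{1/5}=o(\mu)$. By \eqref{z1c},
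\begin{equation}\label{near}
c\mu/2\le\tilde\rho\le2C\mu\quad\text{on }K[\ell]\times I_j .
\end{equation}
Consider cylinders with radii $1/\lambda$ in space and $\kappa/\Lambda$ in time. Those centered on $\supp F_1$ lie in the set of \eqref{far}. Those centered on $\supp F_2$ lie in one of the sets of \eqref{near}. Also $\|\tilde\rho\|_{1/\lambda,\kappa/\Lambda}\le2e^k$, and $e^k/\mu=o(e^{k^4})$. Lemma \ref{division} and \eqref{order} therefore give
\[
[1/\tilde\rho]_{\ell_{k+1},\ell_{k+1}^2}\le4\ \text{ on }\supp F_1,\qquad
[1/\tilde\rho]_{\ell_{k+1},\ell_{k+1}^2}\le C/\mu\lesssim\delta^{-1/8}\ \text{ on }\supp F_2 .
\]
We set
\[
\tilde v:=v+v_3+F_1/\tilde\rho+F_2/\tilde\rho,
\]
where each quotient is taken to be zero outside the support of its numerator. Then $\tilde v\in C_c^\infty(W_I)$, and by \eqref{newstate} the function $\tilde\rho$ solves \eqref{state} with control $\tilde v$. From \eqref{z1a}, \eqref{z2a} and \eqref{v3} we get
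\[
\|\tilde v-v\|_{\ell_{k+1},\ell_{k+1}^2}\lesssim\delta^{0.7}+\delta^{1/9}+\delta^{1/8}.
\]
With \eqref{z3}, this proves \eqref{increment}, and hence \eqref{H1} for $k+1$. Property \eqref{H2} follows from \eqref{far}. Finally, $\tilde v-v$ is supported in $(H_5\cup\overline B(x_*,\ell))\times\Theta[\ell^2]$. So $\tilde v=0$ on $K'[\ell_{k+1}]\times I$, and \eqref{H3} follows from \eqref{gain}.
\end{proof}

\section{Zero sets of the state}\label{sec-zero}

We say that a function \emph{changes sign in $\omega$} if it is positive on a subset of $\omega$ of positive measure and negative on another one.

\subsection{Small controls}

\begin{theorem}\label{local}
Let $N\ge2$, $0<s<1$, $0<\varepsilon<1$ and $n\in\mathbb N$. There exist $T_0\in(0,\min\{\varepsilon,T\})$, a nonzero $\rho^*\in C_c^\infty(\omega)$, a number $\eta>0$, and compact sets $K\subset\omega$ and $\Theta\subset(0,T_0)$ with
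\[
|K|>(1-\varepsilon)|\omega|,\qquad|\Theta|>(1-\varepsilon)T_0,
\]
such that the following holds. If $\|\rho^0-\rho^*\|_{L^2(\Omega)}\le\eta$, then there is $v\in C_c^\infty(\omega\times(0,T_0))$ with $\|v\|_{C^n}<\varepsilon$ for which the solution of \eqref{state} vanishes on $K\times\Theta$ and $\rho(\cdot,T_0)$ changes sign in $\omega$.
\end{theorem}

\begin{proof}
Choose a compact set $K_*\subset\omega$ with $|K_*|>(1-\varepsilon/2)|\omega|$, and then $x_*$ and $W$ as in Section \ref{sec-step}. Let $\chi_*$ be a fixed cutoff of a small closed ball centered at $x_*$, with support in $W\setminus K_*$.

\textbf{Step 1.} We start the induction at a large index $k_0$. In this step $\Lambda$, $\ell$ and $\delta$ refer to $k_0$. Put
\[
\rho^*(x):=\chi_*(x)\cos\big(\Lambda^2(x-x_*)_1\big),\qquad \eta:=\delta^2,\qquad
T_0:=t_+:=\Lambda^{-5},\qquad t_-:=T_0/k_0,
\]
and $\Theta_*:=[2t_-,t_+-t_-]$. Then $\Theta_*[\ell]\subset I$. Lemma \ref{osc}, with $d=1/\Lambda$ and $\lambda=\Lambda^2$, gives $|e^{-tA}\rho^*|\le\delta^3$ on $K_*[\ell]\times I$. By \eqref{basic},
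\[
|e^{-tA}\rho^*-\rho^*|\le t\|\Ds\rho^*\|_\infty\le C/\Lambda\qquad(0\le t\le T_0),
\]
and $|\rho^*-1|\le2\ell\Lambda^2$ on $B(x_*,2\ell)$. Lemma \ref{gevrey}(b) gives $\|e^{-tA}g\|_{\ell,\ell^2}\le e^{k_0/2}\|g\|_{L^2(\Omega)}$ for all $g\in L^2(\Omega)$. We apply this to $g=\rho^0$ and to $g=\rho^0-\rho^*$. It follows that, if $\|\rho^0-\rho^*\|_{L^2(\Omega)}\le\eta$, the pair $(0,e^{-tA}\rho^0)$ is of order $k_0$ on $K_*\times\Theta_*$, and $|e^{-tA}\rho^0-\rho^*|\le1/4$ on $W_I$.

\textbf{Step 2.} We pass to the limit. Proposition \ref{step} gives pairs $(v_k,\rho_k)$ of order $k$ on $K_k\times\Theta_k$, $k\ge k_0$, all with initial datum $\rho^0$. By \eqref{newsets}, the sets $K:=\bigcap K_k$ and $\Theta:=\bigcap\Theta_k$ do not depend on $\rho^0$. By \eqref{loss},
\[
|K_*\setminus K|\le C\sum_{k\ge k_0}k^{-2N/3},\qquad
|\Theta|\ge T_0\Big(1-\frac3{k_0}-\sum_{k\ge k_0}\frac8{\Lambda_k}\Big).
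\]
The first series converges because $N\ge2$. So $K$ and $\Theta$ have the required measures when $k_0$ is large. By \eqref{increment}, for every $l\in\mathbb N$,
\[
\|v_{k+1}-v_k\|_{C^l(W_I)}+\|\rho_{k+1}-\rho_k\|_{C^l(W_I)}\le C_l\exp\big(2l(k+1)^{3/2}-k^3/10\big),
\]
which is summable in $k$. The supports of the $v_k$ lie in a fixed compact subset of $W_I$. Hence $v_k\to v\in C_c^\infty(W_I)$ in every $C^l$ norm, and $\|v\|_{C^n}<\varepsilon$ when $k_0$ is large. The states $\rho_k$ converge to the state $\rho$ of $v$ in $C([0,T_0];L^2(\Omega))$ and uniformly on $W_I$. By \eqref{H3}, $\rho=0$ on $K\times\Theta$. Finally, $|\rho-\rho^*|\le1/2$ on $W_I$, and $\rho^*$ takes both values $1$ and $-1$ in $W$. Thus $\rho(\cdot,T_0)$ changes sign in $\omega$.
\end{proof}

\subsection{Arbitrary initial data that change sign}

To apply Theorem \ref{local} repeatedly, we must bring the state close to a multiple of $\rho^*$ in a short time. The use of large controls on short intervals, in Step 1 below, is a standard device of multiplicative control theory \cite{Kh}.

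\begin{lemma}\label{steer}
Let $f\in L^2(\Omega)$ change sign in $\omega$, and let $\rho^*\in C_c^\infty(\omega)$ and $\eta,T_1>0$. There exist $t\in(0,T_1)$, $v\in C_c^\infty(\omega\times(0,t))$ and $c>0$ such that the state with initial datum $f$ satisfies $\|c\rho(\cdot,t)-\rho^*\|_{L^2(\Omega)}<\eta$.
\end{lemma}

\begin{proof}
For $g\in L^2(\Omega)$ and $r>0$, let $\cR_r(g)$ be the closure in $L^2(\Omega)$ of the set of all $c\rho(\cdot,t)$, where $c>0$, $0<t<r$, and $\rho$ is a state with initial datum $g$ and control in $C_c^\infty(\omega\times(0,t))$. States depend linearly and continuously on their data. So $g_1\in\cR_r(g)$ implies $\cR_{r'}(g_1)\subset\cR_{r+r'}(g)$.

\textbf{Step 1.} We show that $g_1\in\cR_r(g)$ for every $r>0$, provided that $g_1\in L^2(\Omega)$ vanishes outside $\omega$ and $gg_1>0$ a.e.\ on $\{g_1\ne0\}$.

Let $\phi\in C_c^\infty(\omega)$ and $v(x,t'):=t^{-1}\psi(t'/t)\phi(x)$. The function $y(\theta):=\rho(\cdot,t\theta)$ solves
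\[
y(\theta)=e^{-t\theta A}g+\int_0^\theta e^{-t(\theta-\theta')A}\big(\psi(\theta')\phi\,y(\theta')\big)\,d\theta'\qquad(0\le\theta\le1).
\]
By strong continuity of the semigroup and Gronwall's lemma, $y(1)\to e^\phi g$ as $t\to0$. Hence $ce^\phi g\in\cR_r(g)$ for all $c>0$. By dominated convergence, this remains true for bounded measurable $\phi$ vanishing outside $\omega$. Let $\mu\ge0$ be bounded, measurable and zero outside $\omega$. Taking $\phi=\log(1+\mu/c)$ and letting $c\to0$, we get $\mu g\in\cR_r(g)$. Truncating $g_1/g$ gives the claim.

\textbf{Step 2.} We adjust the signs. Choose compact sets $G_\pm\subset\{\pm\rho^*>0\}$ such that $\rho^*\chi_{G_+\cup G_-}$ is as close to $\rho^*$ in $L^2(\Omega)$ as we wish. Choose compact sets $E_\pm\subset\omega\cap\{\pm f>0\}$ of positive measure. By taking $E_-$ inside a small open ball and removing this ball from $G_+$, we may assume that $E_-\cap G_+=\emptyset$.

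By \eqref{upper} and \eqref{lower}, for $x\in G_+$, $b>0$ and $0<t\le1$,
\[
f_1(x):=e^{-tA}(\chi_{E_+}-b\chi_{E_-})(x)\ge(c|E_+|-Cb)\,t,
\]
with positive constants independent of $b$ and $t$. We fix $b$ so small that $f_1>0$ on $G_+$. For small $t$ we also have $f_1<0$ on a compact set $E'\subset E_-$ of positive measure. In the same way, for small $b'>0$, the function
\[
f_2:=e^{-t'A}(b'\chi_{G_+}-\chi_{E'})
\]
is negative on $G_-$ for all $t'\in(0,1]$. It is positive on a set $G_+'\subset G_+$, with $|G_+\setminus G_+'|\to0$ as $t'\to0$. Now consider the chain
\[
f\ \to\ \chi_{E_+}-b\chi_{E_-}\ \to\ f_1\ \to\ b'\chi_{G_+}-\chi_{E'}\ \to\ f_2\ \to\ \rho^*\chi_{G_+'\cup G_-},
\]
with $t,t'<T_1/5$. Each arrow is either a free evolution or an application of Step 1. Hence the last function belongs to $\cR_{T_1}(f)$. This set is closed, so it contains $\rho^*$.
\end{proof}

We can now prove the main result.

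\begin{theorem}[\bf Zero sets of nearly full measure]\label{main}
Let $N\ge2$, $0<s<1$ and $\varepsilon>0$. There is a compact set $E\subset\omega_T$ with $|\omega_T\setminus E|<\varepsilon$ that has the following property. For every $\rho^0\in L^2(\Omega)$ that changes sign in $\omega$, there is $v\in C_c^\infty(\omega_T)$ such that the solution $\rho\in C^\infty(Q)$ of \eqref{state} satisfies
\[
\rho=0\ \text{ on }E,\qquad \|\rho(\cdot,t)\|_{L^2(\Omega)}>0\ \text{ for all }t\in[0,T].
\]
\end{theorem}

\begin{proof}
Let $T_0$, $\rho^*$, $\eta$, $K$ and $\Theta$ be given by Theorem \ref{local}, with a small $\varepsilon'$ in place of $\varepsilon$. Choose $T_1\in(0,\varepsilon'T_0)$ such that $\|e^{-tA}\rho^*-\rho^*\|_{L^2(\Omega)}<\eta/2$ for $t\le T_1$.

Start from any datum that changes sign in $\omega$. We apply Lemma \ref{steer} with $\eta/2$, and then use the zero control until time $T_1$. Since $e^{-tA}$ is a contraction, $\|c\rho(\cdot,T_1)-\rho^*\|_{L^2(\Omega)}<\eta$ for some $c>0$. By linearity and Theorem \ref{local}, we can continue the control so that $\rho=0$ on $K\times(T_1+\Theta)$ and $\rho(\cdot,T_1+T_0)$ changes sign in $\omega$.

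We perform this procedure $l:=\lfloor T/(T_0+T_1)\rfloor$ times and use the zero control afterwards. The resulting control belongs to $C_c^\infty(\omega_T)$, and its state vanishes on
\[
E:=K\times\bigcup_{i=0}^{l-1}\big(i(T_0+T_1)+T_1+\Theta\big).
\]
This set does not depend on $\rho^0$, and
\[
|E|\ge\frac{(1-\varepsilon')^2}{1+\varepsilon'}\,|\omega|\,(T-2\varepsilon')>|\omega_T|-\varepsilon
\]
for small $\varepsilon'$. The remaining assertions follow from Remark \ref{smooth} and backward uniqueness.
\end{proof}

\begin{remark}\label{positive}
If $\rho^0\ge0$ and $\rho^0\ne0$, then $\rho\ge e^{-T\|v\|_\infty}e^{-tA}\rho^0>0$ in $Q$ for every bounded control, by \eqref{lower}. So, when $\omega=\Omega$, Theorem \ref{main} covers all nonzero data for which a zero set is possible.
\end{remark}

\subsection{The one-dimensional case}

The next result is a counterpart of Havin's uniqueness theorem for Riesz potentials on the line \cite{Ha}. We give a direct proof for all $0<s<1$, based on the similarity principle of Bers and Vekua.

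\begin{theorem}\label{oneD}
Let $N=1$, $0<s<1$, $v\in C_c^\infty(\omega_T)$ and $0\ne\rho^0\in L^2(\Omega)$. Then the solution of \eqref{state} is nonzero almost everywhere in $Q$.
\end{theorem}

\begin{proof}
Suppose not. By Remark \ref{smooth}, $\rho$ is smooth in $Q$. It therefore vanishes to infinite order at almost every point of its zero set, and so does $\Ds\rho=v\rho-\rho_t$. By Fubini's theorem, there are a time $t$ and a set $E\subset\Omega$ of positive length such that $u:=\rho(\cdot,t)$ and $\Ds u$ vanish to infinite order on $E$. Let
\[
U(x,y):=c_s\int_\R\frac{y^{2s}\,u(x')}{((x-x')^2+y^2)^{1/2+s}}\,dx'\qquad(y>0)
\]
be the Caffarelli--Silvestre extension of $u$ \cite{CS}. It solves $\Delta U+(1-2s)y^{-1}U_y=0$.

\textbf{Step 1.} There are constants $b_j$ and $b_j'$, depending only on $s$, such that for every $n$,
\begin{equation}\label{expansion}
U(x,y)=\sum_{j<n}y^{2j}\,\partial_x^{2j}\big(b_ju+b_j'y^{2s}\Ds u\big)(x)+O(y^{2n})\qquad(y\to0),
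\end{equation}
locally uniformly in $x\in\Omega$. For $u\in C_c^\infty(\R)$, this follows from the formula $\widehat U(\xi,y)=c\,(y|\xi|)^sK_s(y|\xi|)\widehat u(\xi)$ and the series of the Bessel function $K_s$. For integrable $u$ that vanishes near $x$, it follows from \eqref{basic} and the binomial expansion of the kernel. The constants $b_j'$ are the same in both cases, as one sees by taking functions that belong to both classes. Near any point of $\Omega$, our $u$ is a sum of two such functions.

By \eqref{expansion}, $U=O(y^n)$ for every $n$ as $(x,y)$ tends nontangentially to a point of $E$. Interior estimates on discs of radius $y/2$ give the same conclusion for $w:=U_x-iU_y$.

\textbf{Step 2.} Let $z=x+iy$, and let $D$ be a half-disc in $\{y>0\}$ whose diameter contains $\overline\Omega$. Since $\bar\partial w=\frac12\Delta U$, we have $\bar\partial w=\mu w$ for a measurable $\mu$ with $|\mu|\le1/(2y)$. Put
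\[
\Phi(z):=\frac1\pi\int_D\mu(\zeta)\Big(\frac1{z-\zeta}-\frac1{z-\bar\zeta}\Big)\,d^2\zeta .
\]
The integrand is bounded by $|z-\zeta|^{-1}|z-\bar\zeta|^{-1}$, and $|z-\bar\zeta|\ge\max\{y,|z-\zeta|\}$. Hence $|\Phi|\le C(1+|\log y|)$, and $\bar\partial\Phi=\mu$ in $D$. The function $we^{-\Phi}$ is thus holomorphic in $D$, and by Step 1 it has nontangential limit zero on $E$. By the Luzin--Privalov theorem \cite[Chapter III]{Ko}, a holomorphic function with nontangential limit zero on a boundary set of positive length vanishes identically. So $U$ is constant in $D$, and the constant is zero by Step 1. It follows that $u=0$, which contradicts backward uniqueness.
\end{proof}

\section{Consequences for control problems}\label{sec-control}

In this section $N\ge2$ and $0<s<1$. We begin with the control-to-state map of \cite{MKW}.

\begin{corollary}[\bf The state does not determine the control]\label{cor1}
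Let $m<0<M$. There exist a nonzero $\rho^0\in C_c^\infty(\omega)$, a control $u\in\cU\cap C_c^\infty(\omega_T)$ and a compact set $E\subset\omega_T$ of positive measure such that all controls $v\in\cU$ with $v=u$ outside $E$ produce the same state on $Q$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{local} with $\varepsilon<\min\{-m,M,1\}$ and $\rho^0=\rho^*$. Let $u$ be the resulting control, $\rho$ its state, and $E=K\times\Theta$. Then $v\rho=u\rho$, so $\rho$ is also the state of $v$.
\end{proof}

For the next two results we reverse time in Theorem \ref{main}. Fix $\varepsilon>0$ and a function $q_T\in C_c^\infty(\omega)$ that changes sign. We obtain $V\in C_c^\infty(\omega_T)$, a compact set $E\subset\omega_T$ with $|\omega_T\setminus E|<\varepsilon$, and a function $q$ such that
\begin{equation}\label{adjoint}
-q_t+Aq=Vq,\qquad q(\cdot,T)=q_T,\qquad q=0\ \text{ on }E,\qquad q(\cdot,0)\ne0 .
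\end{equation}

\begin{corollary}[\bf Lack of controllability]\label{cor2}
With this smooth potential $V$ and this set $E$, the system
\[
y_t+Ay=Vy+f\chi_E,\qquad y(\cdot,0)=y^0\in L^2(\Omega),\qquad f\in L^2(Q),
\]
is neither approximately controllable nor null controllable at time $T$.
\end{corollary}

\begin{proof}
By \eqref{adjoint}, $(y(\cdot,T),q_T)_{L^2(\Omega)}=(y^0,q(\cdot,0))_{L^2(\Omega)}$ for every $f$. So the reachable states lie in a closed affine hyperplane. For $y^0=q(\cdot,0)$, this hyperplane does not contain $0$.
\end{proof}

Our last result concerns the problem \eqref{cost} with $\alpha=0$, for the state equation
\begin{equation}\label{statec}
\rho_t+A\rho=(c+v)\rho\chi_\omega,\qquad\rho(\cdot,0)=\rho^0,
\end{equation}
where $c\in L^\infty(\omega_T)$ is a given reaction coefficient. Suppose that $\rho^0\ge0$ is nonzero and that the minimum of $J$ is positive. For the classical Laplacian on a $C^2$ domain, the state is then positive, and the adjoint state is nonzero almost everywhere by \cite[Theorem 1.1]{WZ} and backward uniqueness. So every optimal control takes only the values $m$ and $M$, whatever $c$ is. In the fractional case, an optimal control can be an arbitrary admissible function on nearly all of $\omega_T$.

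\begin{theorem}[\bf Failure of the bang-bang principle]\label{bang}
Let $N\ge2$, $0<s<1$, $m<M$, $\alpha=0$ and $\varepsilon>0$. There exist $c\in L^\infty(\omega_T)$ and a compact set $E\subset\omega_T$ with $|\omega_T\setminus E|<\varepsilon$ such that the following holds. For every nonzero $\rho^0\in L^\infty(\Omega)$ with $\rho^0\ge0$, and every measurable $u_0:E\to[m,M]$, there is a target $\rho^d\in L^\infty(\Omega)$ for which the problem \eqref{cost}, \eqref{statec} has a positive minimum and a global minimizer $u$ with $u=u_0$ on $E$.
\end{theorem}

\begin{proof}
Let $V$, $E$ and $q$ be as in \eqref{adjoint}. On $\omega_T$, let $\bar u:=m$ where $q>0$ and $\bar u:=M$ elsewhere, and put $c:=V-\bar u$. Let $u:=u_0$ on $E$ and $u:=\bar u$ outside $E$. We denote by $\rho_v$ the solution of \eqref{statec}, and we take $\rho^d:=\rho_u(\cdot,T)-q_T$. For every $v\in\cU$ we have $\rho_v\ge0$ and $(v-\bar u)q\ge0$. Hence
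\[
(\rho_v(\cdot,T),q_T)_{L^2(\Omega)}-(\rho^0,q(\cdot,0))_{L^2(\Omega)}=\int_{\omega_T}(v-\bar u)\rho_v\,q\,dx\,dt\ge0 .
\]
Equality holds for $v=u$, because $q=0$ on $E$. So $(\rho_v(\cdot,T)-\rho_u(\cdot,T),q_T)_{L^2(\Omega)}\ge0$, and therefore
\[
J(v)=\frac12\|\rho_v(\cdot,T)-\rho_u(\cdot,T)+q_T\|^2_{L^2(\Omega)}\ge\frac12\|q_T\|_{L^2(\Omega)}^2=J(u)>0 .\qedhere
\]
\end{proof}

\begin{remark}
The coefficient $c$ in Theorem \ref{bang} is only bounded and measurable. We do not know whether the bang-bang principle can fail, for a positive state and an unreachable target, when $c=0$. We also leave open for which $s$ Theorem \ref{oneD} extends to controls that are merely bounded.
\end{remark}

\end{document}
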